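# A Wider Possibility in Algorithmic Fairness: Can One Calibrated Score Give Equal Error Rates at Many Cutoffs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk score is often used by several decision makers, each with its own cutoff. Reich and Vijaykumar characterized when a calibrated score can yield equal error rates at one cutoff. We give necessary and sufficient conditions for an arbitrary set of cutoffs, finite or infinite. However large the set, the conditions reduce to two explicit inequalities in the ROC plane. We then construct a single fair score whose loss at every cutoff is within an explicit factor of the best equal error rate classifier for that cutoff, and we show that the factor is sharp. When the cutoffs are separated, it is at most the odds ratio of the group base rates, regardless of their number. Finally, we characterize when true positive rates can be equalized at all cutoffs above a given level, and show that one score is then optimal for all of them.

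## 1 Introduction

Risk scores rarely inform just one decision. A credit score is sold to lenders with different appetites for risk. A clinical score may trigger monitoring at one level and surgery at another. The COMPAS tool, whose unequal error rates across race were reported by *ProPublica* [1], sorts defendants into three risk tiers.

When groups have different base rates, calibration and error rate equality generally cannot be imposed on the same output [5, 10, 12]. Reich and Vijaykumar [13] found a way around this obstacle. They require calibration of the score, and equal error rates only of the classifier obtained from it at a known cutoff. Their main theorem says exactly when both can hold.

That theorem cannot be applied one cutoff at a time. Two cutoffs can each be feasible although no score serves both. We ask which sets of cutoffs one calibrated score can serve, and at what cost. There are three results.

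1. **Existence (Theorem 4).** Link two cutoffs when their odds differ by a factor no greater than the odds ratio of the extreme base rates. Existence depends only on the two ends of the chain of linked cutoffs that meets the interval between those base rates. All other cutoffs are irrelevant to it. For finitely many cutoffs we also describe every achievable list of error rates (Proposition 6).

2. **Cost (Theorem 7).** We determine the exact worst-case factor by which the decision makers' losses rise, compared with giving each its own optimal equal error rate classifier. One score attains this factor, to any desired precision, for all of them at once. To our knowledge the factor is new even for one cutoff.

3. **Equal opportunity (Theorem 9).** If only true positive rates must agree, a continuum of distinct classifiers can be served. We give the exact condition for all cutoffs above a given level, and a score that is optimal at each.

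Section 2 treats existence. Section 3 gives the algorithm and its extensions, and Section 4 evaluates the conditions at the COMPAS base rates. Longer proofs are in the appendix.

### 1.1 Related Work

The closest work is [13], whose model we adopt. Its Theorem 4 is the one-cutoff case of our Proposition 6. That paper also allows several groups. In its Section 3.3.2 it accommodates an uncertain cutoff by keeping all scores outside one interval, so that every cutoff in the interval gives the same classifier. The resulting inequalities have the same form as ours. We prove that such a gap is forced, identify the gap that decides existence for a general set of cutoffs, and handle cutoffs that give different classifiers.

At the other extreme, equal error rates at every cutoff force a calibrated score to be perfect [10]; see [11] for a recent treatment. Benger and Ligett [2] characterize the binary classifiers with equal predictive values that can be derived from calibrated scores, which is a different criterion. Our benchmark for loss is the optimal equal error rate classifier of Hardt, Price and Srebro [9].

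Our tools come from the comparison of experiments [4, 14]. The decomposition into two-valued experiments goes back to Birnbaum [3]. The description of calibrated scores by convex functions follows Gentzkow and Kamenica [8]. In work on privacy accounting, Doroshenko et al. [7] approximate an experiment by a less informative one with likelihood ratios on a prescribed grid, and show that no best approximation need exist. Our algorithm solves a rounding problem of this kind with a sharp worst-case guarantee.

## 2 Theoretical Results

### 2.1 Formal Setting

Let $Y\in\{0,1\}$ be an outcome, $X\in\mathbb R^d$ a feature vector, and $A$ one of finitely many groups, each of positive probability. Group $g$ has base rate $\mu_g=\mathbb E[Y\mid A=g]\in(0,1)$ and odds $\beta_g=\mu_g/(1-\mu_g)$. Let $L$ and $H$ be groups with the lowest and highest base rates, and assume $\beta_L<\beta_H$. Write $\mu=\mathbb E[Y]$ and $\beta=\mu/(1-\mu)$.

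As in [13], scores and classifiers may depend on $X$, $A$ and independent randomness. A score $\hat p\in[0,1]$ is *calibrated* if $\mathbb E[Y\mid \hat p,A]=\hat p$.

The decision maker with cutoff $c\in(0,1)$ pays $1$ for a false negative and $k_c=c/(1-c)$ for a false positive. Given a calibrated score, it uses the optimal rule $\mathbf 1\{\hat p\ge c\}$. We write $\ell_c(\hat p)$ for its expected loss.

Fix any nonempty set $C\subseteq(0,1)$. A score is **$C$-fair** if it is calibrated and

$$\big(\mathbf 1\{\hat p\ge c\}\perp\!\!\!\perp A\big)\mid Y\qquad\text{for every }c\in C.$$

This also covers one decision maker who sorts people into tiers with boundaries $C$.

### 2.2 Relation to Impossibility Results

We begin with an obstacle that appears only when there are at least two cutoffs.

**Theorem 1.** *Let $c<c'$ belong to $C$, with $k_{c'}/k_c\le\beta_H/\beta_L$. Then every $C$-fair score satisfies $\mathbb P(c\le\hat p<c')=0$.*

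*Proof.* The probability $q_i=\mathbb P(c\le \hat p<c'\mid Y=i,A=g)$ does not depend on $g$. Suppose $(q_0,q_1)\ne(0,0)$. Calibration in group $L$ gives $\beta_Lq_1\ge k_cq_0$, and calibration in group $H$ gives $\beta_Hq_1<k_{c'}q_0$. Hence $q_0>0$ and $k_c/\beta_L\le q_1/q_0<k_{c'}/\beta_H$, contrary to the hypothesis. ∎

We call such cutoffs *linked*. All cutoffs along a chain of links must give the same classifier. For $C=(0,1)$ this forces $\hat p\in\{0,1\}$, and we recover the classical impossibility.

### 2.3 Necessary and Sufficient Conditions

We first describe the signals that have the same error rates in every group. We then determine which of them can underlie a calibrated score, and when such a signal exists.

#### 2.3.1 Signals Satisfying Equal Error Rates

The *region* of a signal about $Y$ is the set of pairs $\alpha=(\alpha_1,\alpha_2)$ of false and true positive rates of randomized classifiers based on it. Let $S(g)$ be the region of $X$ in group $g$. Its upper boundary is that group's *ROC curve*. The rates of equal error rate classifiers form the set $S=\bigcap_g S(g)$ [9].

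A signal can be replaced by its likelihood ratio $\Lambda\in[0,\infty]$ without changing its region. Accordingly, an *experiment* is a pair $P=(P_0,P_1)$ of probability laws on $[0,\infty]$ with $P_0(\{\infty\})=0$ and $P_1(d\lambda)=\lambda P_0(d\lambda)$ on $[0,\infty)$. Here $P_i$ is the law of $\Lambda$ given $Y=i$. We write $S(P)$ for its region and define its *risk function*

$$r_P(\lambda)=\min_{\alpha\in S(P)}\{\lambda\alpha_1+1-\alpha_2\}=\mathbb E_{P_0}[\min(\lambda,\Lambda)],\qquad 0\le\lambda<\infty .$$

The minimum is attained by $\mathbf 1\{\Lambda\ge\lambda\}$. The function $r_P$ is concave, nondecreasing and at most $\min(\lambda,1)$. It depends linearly on $P$.

**Fact 2** (Blackwell [4]; see also [6, 14]).

*(a) A signal with region $S'$ can be post-processed, using independent randomness, into one with conditional laws $Q$ if and only if $S(Q)\subseteq S'$. Moreover, $S(Q)\subseteq S(P)$ if and only if $r_Q\ge r_P$.*

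*(b) The regions of experiments are exactly the compact convex subsets of $[0,1]^2$ that contain $(0,0)$ and are invariant under $\alpha\mapsto(1,1)-\alpha$.*

By (b), there is an experiment $M$ with $S(M)=S$. By (a), it is the most informative experiment that can be reproduced in every group.

We will often use two-valued experiments. For $0\le x\le 1<y\le\infty$, put

$$z(x,y)=\frac{1-x}{y-x}\,(1,y),\qquad z(x,\infty)=(0,1-x).$$

For $x<1<y$, let $B_{x,y}$ be the experiment with masses $z(x,y)$ at $y$ and the remaining masses at $x$. Then $S(B_{x,y})\subseteq S$ if and only if $z(x,y)\in S$. If $x=1$ or $y=1$, let $B_{x,y}$ be the uninformative experiment $\Lambda\equiv1$.

The risk function $r_{x,y}$ of $B_{x,y}$ interpolates linearly between

$$(0,0),\quad (x,x),\quad (y,1) \tag{1}$$

and is constant afterwards. The last point is omitted if $y=\infty$.

#### 2.3.2 Signals Compatible with Calibration

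A likelihood ratio $\lambda$ gives posterior odds $\beta_g\lambda$ in group $g$. It therefore leads to different decisions in different groups exactly when it lies in the *forbidden set*

$$F=\bigcup_{c\in C}\Big[\frac{k_c}{\beta_H},\frac{k_c}{\beta_L}\Big).$$

The other points of $[0,\infty]$ are *allowed*. These include $0$, $\infty$, and the right endpoint of each connected component of $F$. The left endpoint of a component is either allowed or a limit from below of allowed points. For finite $C$, the components correspond to the maximal chains of linked cutoffs.

Call an experiment $Q$ *admissible* if $S(Q)\subseteq S$ and $Q$ gives no mass to $F$. By Fact 2(a), we can then generate from $(X,A)$ a variable $\Lambda$ whose law given $(Y=i,A=g)$ is $Q_i$ for every $g$. The *score of $Q$* is

$$\hat p=\frac{\beta_A\Lambda}{1+\beta_A\Lambda}, \tag{2}$$

with $\hat p=1$ when $\Lambda=\infty$.

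**Proposition 3.** *The score of an admissible experiment is $C$-fair. Conversely, every $C$-fair score has the same error rates, at all $c\in C$, as the score of some admissible experiment.*

*Proof.* By Bayes' rule, (2) equals $\mathbb E[Y\mid\Lambda,A]$, so it is calibrated. Since $\Lambda$ avoids $F$, almost surely

$$\mathbf 1\{\hat p\ge c\}=\mathbf 1\{\Lambda\ge\lambda\}\quad\text{for all }\lambda\in[k_c/\beta_H,\,k_c/\beta_L]. \tag{3}$$

The right side has equal error rates.

Conversely, let $\hat p$ be $C$-fair. Let $\mathcal B$ be the $\sigma$-field on $[0,1]$ generated by the sets $[c,1]$, $c\in C$. These sets form a $\pi$-system. Hence the law of $\hat p$ given $(Y=i,A=g)$, restricted to $\mathcal B$, is a measure $\nu_i$ that does not depend on $g$.

Let $\varphi:[0,1]\to[0,\infty]$ be a $\mathcal B$-measurable likelihood ratio of $\nu_1$ to $\nu_0$, and put $\Lambda=\varphi(\hat p)$. The conditional laws of $\Lambda$ form the same experiment $Q$ in every group, so $S(Q)\subseteq S$.

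Let $\mathcal G$ be generated by $A$ and the events $\{\hat p\in E\}$, $E\in\mathcal B$. Bayes' rule and calibration give

$$\frac{\beta_A\Lambda}{1+\beta_A\Lambda}=\mathbb E[Y\mid\mathcal G]=\mathbb E[\hat p\mid\mathcal G].$$

For $c\in C$, the event $\{\hat p\ge c\}$ belongs to $\mathcal G$. So, almost surely, the last expression is at least $c$ on this event and strictly less than $c$ off it.

Thus, for every $g$, the sets $[c,1]$ and $\{\varphi\ge k_c/\beta_g\}$ differ by a $(\nu_0+\nu_1)$-null set. This gives the claim about error rates. Comparing $g=L$ with $g=H$ shows that $Q$ gives no mass to $[k_c/\beta_H,k_c/\beta_L)$.

Finally, countably many of these intervals cover $F$. The union of their interiors has a countable subcover. The remaining points of $F$ are left endpoints of intervals with pairwise disjoint interiors, so there are only countably many. Hence $Q$ gives no mass to $F$. ∎

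#### 2.3.3 The Feasibility Region

We have $1\in F$ exactly when $C$ meets $(\mu_L,\mu_H]$. In that case, let $a\le1<b$ be the endpoints of the component of $F$ containing $1$. For finite $C$, this component comes from a chain with smallest cutoff $\underline c$ and largest cutoff $\overline c$, and

$$a=k_{\underline c}/\beta_H\in F,\qquad b=k_{\overline c}/\beta_L .$$

**Theorem 4.** *Let $C\subseteq(0,1)$ be any nonempty set. If $C$ does not meet $(\mu_L,\mu_H]$, a $C$-fair score exists. Otherwise, one exists if and only if some $\alpha\in S$ satisfies*

$$\alpha_2\ge b\,\alpha_1,\qquad 1-\alpha_2\le a\,(1-\alpha_1), \tag{4}$$

*with the second inequality strict when $a\in F$. For $b=\infty$, the first inequality means $\alpha_1=0$.*

The condition can be read off the ROC curves.

**Corollary 5.** *Suppose $C$ meets $(\mu_L,\mu_H]$, and let $\breve\alpha=z(a,b)$. A $C$-fair score exists if every group's ROC curve passes strictly above $\breve\alpha$. None exists if some curve passes strictly below it. In general, existence is equivalent to $\breve\alpha\in S$ when $a\notin F$, and to $z(x,b)\in S$ for some $x<a$ when $a\in F$.*

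For $C=(0,1)$ we get $\breve\alpha=(0,1)$, which is perfect prediction. For one cutoff, $\breve\alpha$ is the test point of [13, Corollary 5]. That corollary declares the boundary case $c=\mu_H$ always feasible, which needs a small correction. With uninformative features the only calibrated score is $\mu_A$, and at this cutoff it accepts all of $H$ and none of $L$.

To see how cutoffs interact, take $\mu_L=1/3$ and $\mu_H=2/3$. Let $X$ be a binary test with rates $(1/4,3/4)$ in both groups. The cutoffs $1/2$, $3/4$ and $5/6$ are each feasible alone.

- The pair $\{1/2,5/6\}$ has $(a,b)=(1/2,2)$ and is feasible.
- The pair $\{1/2,3/4\}$ has $(a,b)=(1/2,6)$. It is infeasible because $\alpha_2\le3\alpha_1$ on $S$.

For finite $C=\{c_1<\dots<c_m\}$ we can describe all achievable rates. Writing $k_j=k_{c_j}$, the allowed set is the union of the possibly empty intervals

$$I_0=\Big[0,\frac{k_1}{\beta_H}\Big),\qquad I_j=\Big[\frac{k_j}{\beta_L},\frac{k_{j+1}}{\beta_H}\Big)\quad(0<j<m),\qquad I_m=\Big[\frac{k_m}{\beta_L},\infty\Big].$$

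**Proposition 6.** *Put $\alpha^0=(1,1)$ and $\alpha^{m+1}=(0,0)$. Some $C$-fair score has rates $\alpha^j$ at $c_j$ for $j=1,\dots,m$ if and only if*

*(i) every $\alpha^j$ lies in $S$, and*

*(ii) for $0\le j\le m$, the vector $\alpha^j-\alpha^{j+1}$ is nonnegative and is either zero or has slope in $I_j$.*

## 3 A Worst-Case Optimal Algorithm

The score that witnesses Theorem 4 has at most two values per group, so it may be of little use to most decision makers. We now construct one that serves them all.

Let $\ell_c^*$ be the smallest loss that decision maker $c$ can obtain from any equal error rate classifier. This benchmark ignores calibration and the other cutoffs. Put $\lambda_c=k_c/\beta$. A classifier with common rates $\alpha$ has loss $\mu(\lambda_c\alpha_1+1-\alpha_2)$. By (3), the score $\hat p$ of an admissible $Q$ therefore satisfies

$$\ell_c(\hat p)=\mu\,r_Q(\lambda_c),\qquad\text{while}\qquad \ell_c^*=\mu\,r_M(\lambda_c)\qquad(c\in C). \tag{5}$$

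The cost of fairness will be governed by

$$\kappa=\sup\{v/u:\ 0<u<v,\ (u,v)\subseteq F\setminus\{1\}\}.$$

This depends only on $C$ and the base rates. It is finite whenever $C$ is bounded away from $0$ and $1$. If $C$ is finite and no two cutoffs are linked, then $\kappa\le\beta_H/\beta_L$.

We also compare with methods tailored to a particular objective. Fix $C$ and the law of $(Y,A)$. An *instance* is a conditional law of $X$ given $(Y,A)$. It is *feasible* if it has a $C$-fair score. A *guarantee* is an inequality

$$\sum_{c\in C}w_c\,\ell_c(\hat p)\le\rho\sum_{c\in C}w_c\,\ell_c^*+\tau, \tag{6}$$

where $\rho,\tau,w_c\ge0$ and only finitely many weights are nonzero. It is *attainable* if every feasible instance has some $C$-fair score satisfying it.

**Theorem 7.** *Suppose $\kappa<\infty$, and let $\varepsilon>0$. On every feasible instance, the algorithm below returns a $C$-fair score $\hat p$ such that*

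*(i) $\ell_c(\hat p)\le(1+\varepsilon)\,\kappa\,\ell_c^*$ for every $c\in C$, and*

*(ii) $\hat p$ satisfies every attainable guarantee, with the right side of (6) multiplied by $1+\varepsilon$.*

*The factor $\kappa$ is sharp for these cutoffs and base rates:*

*(iii) for each $\rho<\kappa$, there are group proportions, a feasible instance and a cutoff $c\in C$ at which every $C$-fair score has loss greater than $\rho\,\ell_c^*$.*

The algorithm is not told $w$, $\rho$ or $\tau$. Part (ii) thus says that favoring some decision makers cannot improve their worst-case guarantee, whether multiplicative or additive.

The idea is to split $M$ into pieces for which there is essentially one best way to avoid $F$, and then to round each piece. Fix $\eta>0$ with $(1+\eta)^3\le1+\varepsilon$.

### 3.1 Stage 1: Splitting the Common Experiment

If $1\notin F$, set $a=a'=b=1$.

If $1\in F$, call $a'$ an *anchor* if it is allowed, $a'\le a$, and $z(a',b)\in S$. The proof of Theorem 4 shows that a feasible instance has anchors equal or arbitrarily close to $a$. Since $\kappa<\infty$, we have $a>0$ and $b<\infty$. Choose an anchor with $a<(1+\eta)a'$.

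**Lemma 8.** *There are $t\in[0,1]$, a probability measure $\gamma$ on $[0,a']\times[b,\infty]$, and an experiment $N$ such that*

$$M=t\int B_{x,y}\,d\gamma(x,y)+(1-t)N. \tag{7}$$

*If $1\notin F$, then $t=1$. If $t<1$, then $r_N\le r_{a',b}$, with equality at some $s\in[a',b]$.*

The piece $N$ holds all the weak evidence, meaning likelihood ratios in $(a',b)$, together with enough strong evidence to push it out of that interval. The proof is constructive.

> **Algorithm Stage 1.** *Input:* ROC curves, base rates, $C$ and $\eta$.
>
> 1. Compute $M$ from the lower envelope of the ROC curves.
> 2. Test feasibility by Theorem 4, and choose $a'$.
> 3. Output the decomposition (7).

### 3.2 Stage 2: Rounding to a Risk Score

We move the two values of each pair toward $1$ until they are allowed. For $x\le 1\le y$, define

$$x^+=\min\{\lambda\ge x:\lambda\notin F\},\qquad y^-=\sup\{\lambda\le y:\lambda\notin F\}.$$

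For the pairs in (7), $x^+\le a'$ and $y^-\ge b$.

If $y^-$ is allowed, put $y^\flat=y^-$. Otherwise choose an allowed $y^\flat$ with $\max\{b,\,y^-/(1+\eta)\}\le y^\flat<y^-$. We make one such choice for each of the countably many components of $F$, so the map $y\mapsto y^\flat$ is measurable.

> **Algorithm Stage 2.** *Input:* the decomposition (7).
>
> 1. Form $Q=t\int B_{x^+,y^\flat}\,d\gamma(x,y)+(1-t)B_{a',b}$.
> 2. In each group, post-process $X$ into a variable $\Lambda$ with conditional laws $Q$.
> 3. Output the score (2).

### 3.3 Available Extensions

#### 3.3.1 Optimizing for a given instance

For finite $C$, the conditions of Proposition 6 define a convex set, and each loss is affine in the rates. Minimizing a weighted sum of losses on a given instance is therefore a convex problem in $2m$ variables. Its infimum need not be attained, since some constraints are strict.

#### 3.3.2 Relaxing the fairness criteria

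Theorem 1 uses both error rates. If only true positive rates must agree, as in equality of opportunity [9], nearby cutoffs need not give the same classifier.

Let $p^*=\mathbb E[Y\mid X,A]$ and

$$G_g^*(c)=\mathbb E[(p^*-c)_+\mid A=g]/\mu_g .$$

Let $\underline G$ be the greatest convex function on $[0,1]$ lying below every $G_g^*$.

**Theorem 9.** *Let $c_0\in(0,1)$. A calibrated score with equal true positive rates at every cutoff in $(c_0,1)$ exists if and only if*

$$\underline G(c_0)\ge1-c_0/\mu_H. \tag{8}$$

*When (8) holds, one such score has the least loss among all such scores at every cutoff in $(c_0,1)$ and in every group.*

For example, let $X$ given $Y$ be normal with mean $Y$ and variance $1$ in every group. Then $G_g^*(c)=\mathbb E[(1-c/p^*)_+\mid Y=1,A=g]$ is smallest for $g=L$. So $\underline G=G_L^*$, which is positive and strictly convex on $(0,1)$.

Condition (8) then holds for some $c_0<\mu_H$, and the optimal score gives a different classifier at every cutoff above $c_0$. Equal error rates on the same range are impossible by Theorem 4, because $b=\infty$ and $\alpha_1=0$ forces $\alpha_2=0$.

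## 4 Numerical Illustration

The test point and the factor $\kappa$ require only base rates. For the COMPAS data, [13] reports two-year recidivism rates of 51% and 39%, and uses the cutoff $0.54$. With $Y=1$ denoting no recidivism, we have $\mu_L=0.49$, $\mu_H=0.61$ and $\beta_H/\beta_L\approx1.63$.

| Cutoffs $C$ | Chain meeting $(\mu_L,\mu_H]$ | Test point $\breve\alpha$ | $\kappa$ |
|---|---|---|---|
| 0.54 | 0.54 | (0.529, 0.647) | 1.33 |
| 0.2, 0.35, 0.54, 0.7, 0.85 | 0.54 | (0.529, 0.647) | 1.63 |
| 0.45, 0.54, 0.65 | all three | (0.338, 0.654) | 1.93 |
| 0.1, 0.2, …, 0.9 | 0.3, …, 0.7 | (0.337, 0.818) | 3.65 |
| all of $(0,1)$ | all | (0, 1) | $\infty$ |

The five separated cutoffs in the second row demand no more of the features than the single cutoff does. The three linked cutoffs in the third row demand substantially more.

## 5 Conclusion

Calibration and equal error rates can be reconciled for many decision makers at once. A single chain of linked cutoffs decides whether this is possible, and the widest forbidden interval on either side of $1$ determines the worst-case cost. Our results concern binary outcomes, disjoint groups and a known distribution, with scores that may use group membership and randomization. We leave open whether an equally explicit test exists for more than two outcomes or for overlapping groups.

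## A Appendix

### A.1 Properties of Risk Functions

**Lemma 10.** *Let $P$ be an experiment and $0\le x\le1\le y\le\infty$.*

*(a) For all $s>0$ and $\lambda\ge0$, we have $r_P(\lambda)\ge r_P(s)\min(\lambda/s,1)$.*

*(b) If $P$ gives no mass to $(x,y)$, then $r_P$ is affine between $x$ and $y$, and $r_P\le r_{x,y}$.*

*(c) $P$ is carried by $[x,y]$ if and only if $r_P\ge r_{x,y}$.*

*(d) If $x\le x'\le1\le y'\le y$, then $r_{x,y}\le r_{x',y'}$. If also $x'\le\theta x$ and $y\le\theta y'$ for some $\theta\in[1,\infty)$, then $r_{x',y'}\le\theta\, r_{x,y}$.*

*Proof.* We use throughout that $r_{x,y}$ is the least concave nondecreasing function lying on or above the points (1).

(a) This follows from concavity, monotonicity and $r_P(0)=0$.

(b) Affineness follows from $r_P(\lambda)=\mathbb E_{P_0}\min(\lambda,\Lambda)$. Outside $(x,y)$ we have $r_P\le\min(\lambda,1)=r_{x,y}$. For finite $y$, affineness extends the inequality to $(x,y)$. For $y=\infty$, the function $r_P$ is affine and bounded on $[x,\infty)$, so it is constant there and at most $x$.

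(c) Being carried by $[x,\infty]$ is equivalent to $r_P(x)=x$. For finite $y$,

$$r_P(y)=\mathbb E_{P_0}\min(y,\Lambda)\le\mathbb E_{P_0}\Lambda=P_1(\Lambda<\infty)\le1,$$

so being carried by $[0,y]$ is equivalent to $r_P(y)=1$. These equalities say that $r_P$ lies on or above the points (1).

(d) The first claim follows from (c). For the second, $\theta r_{x,y}(x')\ge\theta x\ge x'$. If $y'$ is finite, then so is $y$, and (a) gives $\theta r_{x,y}(y')\ge\theta y'/y\ge1$. So $\theta r_{x,y}$ lies on or above the points defining $r_{x',y'}$. ∎

### A.2 Proof of Theorem 4

By Proposition 3, we must decide whether an admissible experiment exists. If $1\notin F$, the uninformative experiment is admissible. Assume from now on that $1\in F$.

*Necessity.* Let $Q$ be admissible, and let $\alpha\in S$ be the rates of $\mathbf 1\{\Lambda\ge b\}$. Then $\alpha_2\ge b\alpha_1$, and so $\alpha_1<1$. On the event $\{\Lambda<b\}$ we have $\Lambda\le a$ almost surely, with strict inequality if $a\in F$. Hence

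$$1-\alpha_2=\mathbb E_{P_0}\big[\Lambda\,\mathbf 1\{\Lambda<b\}\big]\le a(1-\alpha_1),$$

again strictly if $a\in F$.

*Sufficiency.* Let $\alpha\in S$ satisfy (4). Then $\alpha_1<1$. The number $x=(1-\alpha_2)/(1-\alpha_1)$ satisfies $x\le a$, strictly if $a\in F$. Since $1\in F$, we get $x<1$ in either case. Thus $\alpha_2>\alpha_1$, the ratio $y=\alpha_2/\alpha_1$ lies in $[b,\infty]$, and $\alpha=z(x,y)$.

If $a\notin F$, put $a'=a$. Otherwise let $a'$ be any allowed point of $(x,a)$; such points exist arbitrarily close to $a$. By Lemma 10(d),

$$r_M\le r_{x,y}\le r_{a',b}.$$

Both $a'$ and $b$ are allowed. So $B_{a',b}$ is admissible, and $z(a',b)\in S$. ∎

### A.3 Proof of Corollary 5

The point $z(x,b)$ satisfies the first inequality of (4), and it has $1-\alpha_2=x(1-\alpha_1)$ with $\alpha_1<1$. So the conditions in the last sentence of the corollary imply (4). Conversely, A.2 shows that existence gives $z(a',b)\in S$, where $a'=a$ if $a\notin F$ and $a'<a$ otherwise.

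Since $b>1$, the point $\breve\alpha$ lies on the segment from the origin to $z(a',b)$. Existence therefore implies $\breve\alpha\in S$, so no ROC curve passes strictly below $\breve\alpha$.

Finally, $\breve\alpha$ lies on or above the diagonal. If all ROC curves pass strictly above it, then $S$ contains a point directly above it. That point satisfies (4) with the second inequality strict. ∎

### A.4 Proof of Proposition 6

For necessity, Proposition 3 lets us take the score of an admissible $Q$. Its rates lie in $S$. By (3), $\alpha^j-\alpha^{j+1}=(Q_0(I_j),Q_1(I_j))$. If this vector is nonzero, its slope lies in the interval $I_j$, because the likelihood ratio does.

For sufficiency, consider a signal that takes the value $j\in\{0,\dots,m\}$ with conditional probabilities $\alpha^j-\alpha^{j+1}$. Omit values of probability zero. By (ii), its likelihood ratios avoid $F$ and increase with $j$.

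By the Neyman–Pearson lemma, its region is the convex hull of the points $\alpha^j$ and $(1,1)-\alpha^j$. This hull lies in $S$ by (i). So the experiment is admissible, and by (3) its score has rates $\alpha^j$ at $c_j$. ∎

### A.5 Proof of Lemma 8

*Step 1: extracting $N$.* We write $M=tW+(1-t)N$, where the experiment $W$ gives no mass to $(a',b)$. If $M$ gives no mass to this interval, take $t=1$ and $W=N=M$. This covers the case $1\notin F$. Otherwise $0<a'<1<b<\infty$ and $r_M\le r_{a',b}$.

Any experiment $P$ with $r_P\le r_{a',b}$ gives mass to both $[0,a']$ and $[b,\infty]$. Indeed, some classifier based on $P$ has rates $z(a',b)$. It has $\alpha_2=b\alpha_1>0$, which is impossible if $\Lambda<b$ almost surely. It also has $1-\alpha_2=a'(1-\alpha_1)$ with $\alpha_1<1$, which is impossible if $\Lambda>a'$ almost surely.

Hence the two vectors

$$\big(M_0([0,a']),M_1([0,a'])\big),\qquad\big(M_0([b,\infty]),M_1([b,\infty])\big)$$

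are nonzero. Their slopes are below and above $1$, respectively. So there are $u,u'>0$ for which

$$W=u\,M|_{[0,a']}+u'\,M|_{[b,\infty]}$$

has total masses $(1,1)$ and is therefore an experiment.

Let $t_1=\min(1/u,1/u')$. Then $M-t_1W$ is nonnegative and retains the mass of $M$ on $(a',b)$, so $t_1<1$. For $0\le t\le t_1$, define the experiment $N_t=(M-tW)/(1-t)$ and the continuous function

$$\psi(t)=\max_{\lambda\in[a',b]}\big(r_{N_t}(\lambda)-r_{a',b}(\lambda)\big).$$

Outside $[a',b]$ we have $r_{a',b}(\lambda)=\min(\lambda,1)$. So $\psi(t)\le0$ is equivalent to $r_{N_t}\le r_{a',b}$ everywhere.

We have $\psi(0)\le0$. We also have $\psi(t_1)>0$, because $N_{t_1}$ gives no mass to one of the two outer intervals. Choose $t$ with $\psi(t)=0$, and put $N=N_t$.

*Step 2: splitting $W$ into pairs.* Let

$$\delta=\int_{[0,1)}(1-x)\,W_0(dx)=\int_{(1,\infty]}(1-1/y)\,W_1(dy).$$

The integrals agree because $W_0$ and $W_1$ have the same total mass. Give $\gamma$ mass $W_0(\{1\})$ at $(1,1)$. If $\delta=0$, then $W$ is uninformative and we are done. Otherwise, on $[0,1)\times(1,\infty]$ put

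$$\gamma(dx,dy)=\delta^{-1}(1-x/y)\,W_0(dx)\,W_1(dy).$$

Under $Y=0$, the experiment $B_{x,y}$ gives $x$ the mass $(1-1/y)/(1-x/y)$. Integrating against $\gamma$ returns $W_0$ on $[0,1)$. Under $Y=1$, it gives $y$ the mass $(1-x)/(1-x/y)$. Integrating returns $W_1$ on $(1,\infty]$.

Multiplying by $x$ and by $1/y$, respectively, gives the other two identities. So $W=\int B_{x,y}\,d\gamma$, and in particular $\gamma$ has total mass one. It is carried by $[0,a']\times[b,\infty]$ because $W$ avoids $(a',b)$. ∎

### A.6 Proof of Theorem 7

The experiment $Q$ of Stage 2 avoids $F$. Lemmas 8 and 10(d) give $r_Q\ge r_M$. So $Q$ is admissible and its score is $C$-fair.

To analyze its loss, we use two types of *model pair* $(f,\tilde f)$ of functions.

- **Type I:** $(r_{x,y},\,r_{x^+,y^-})$, where $x^+\le a$ and $y\ge b$.
- **Type II**, only when $1\in F$: $(e_s,\,r_{a,b})$, where $a<s<b$ and $e_s(\lambda)=r_{a,b}(s)\min(\lambda/s,1)$.

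We show that the algorithm does essentially no worse than an average of model pairs, and that each model pair is essentially forced on some instance.

**Claim 1.** *There is a random model pair with $\mathbb E f\le(1+\eta)^2r_M$ and $r_Q\le(1+\eta)\,\mathbb E\tilde f$.*

With probability $t$, draw $(x,y)$ from $\gamma$ and take the corresponding type I pair. Lemma 10(d) gives $r_{x^+,y^\flat}\le(1+\eta)r_{x^+,y^-}$.

If $t<1$, let $s$ be the point of equality in Lemma 8. Since $a<(1+\eta)s$ and $s\le b$, some $s_0\in(a,b)$ is within a factor $1+\eta$ of $s$. Applying Lemma 10(a) twice and then Lemma 10(d),

$$r_N(s_0)\ge\min\Big(\frac{s_0}{s},1\Big)\,r_{a',b}(s)\ge\frac{r_{a',b}(s_0)}{1+\eta}\ge\frac{r_{a,b}(s_0)}{(1+\eta)^2}.$$

By Lemma 10(a), it follows that $e_{s_0}\le(1+\eta)^2r_N$. Also $r_{a',b}\le r_{a,b}$. With the remaining probability $1-t$, take the pair $(e_{s_0},r_{a,b})$. The claim follows from (7) and the linearity of risk functions.

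**Claim 2.** *For each model pair and each $\zeta\in(0,1)$, there is a feasible instance with $r_M\le f$ in which every admissible experiment $Q'$ satisfies $r_{Q'}\ge(1-\zeta)\tilde f$.*

For type I, let $X$ be a binary feature with experiment $B_{x,y}$ in every group. Then $r_M=f$, and $B_{x^+,b}$ is admissible. By Lemma 10(c), any admissible $Q'$ is carried by $[x,y]$. Since it avoids $F$, it is carried by $[x^+,y^-]$. Lemma 10(c) then gives $r_{Q'}\ge\tilde f$.

For type II, let $\xi>0$ be small and put $h=(1-\xi)r_{a,b}(s)\le\min(s,1)$. In every group, let $X$ either reveal $Y$ or be blank. It is blank with probability $h$ when $Y=1$, and with probability $h/s$ when $Y=0$. Then $r_M=(1-\xi)e_s$.

Choose an allowed $a''\in[(1-\xi)a,a]$. By Lemma 10(a) and (d),

$$r_M\le(1-\xi)\,r_{a,b}\le r_{a'',b}.$$

So $B_{a'',b}$ is admissible and the instance is feasible.

Now let $Q'$ be admissible. By Lemma 10(b), the function $D=r_{a,b}-r_{Q'}$ is nonnegative and affine on $[a,b]$. Since $r_{Q'}(s)\ge r_M(s)$, we have $D(s)\le\xi$. Therefore

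$$D(a)\le\xi\,\frac{b-a}{b-s},\qquad D(b)\le\xi\,\frac{b-a}{s-a}.$$

For $\xi$ small enough, independently of $Q'$, this gives $r_{Q'}(a)\ge(1-\zeta)a$ and $r_{Q'}(b)\ge1-\zeta$. Concavity and monotonicity then give $r_{Q'}\ge(1-\zeta)r_{a,b}$. This proves Claim 2.

*Proof of (i).* By Claim 1 and (5), it suffices to show that $\tilde f\le\kappa f$ for every model pair.

For type I, the intervals $(x,x^+)$ and $(y^-,y)$ lie in $F\setminus\{1\}$. So $x^+\le\kappa x$ and $y\le\kappa y^-$, and Lemma 10(d) applies.

For type II, the definition of $\kappa$ gives $b\le\kappa$ and $1/a\le\kappa$. If $\lambda\le s$, Lemma 10(a) gives

$$e_s(\lambda)=\lambda\,r_{a,b}(s)/s\ge\lambda/b\ge r_{a,b}(\lambda)/b.$$

If $\lambda\ge s$, then $e_s(\lambda)\ge a\ge a\,r_{a,b}(\lambda)$.

*Proof of (ii).* Suppose (6) is attainable, and put $\Phi(f)=\mu\sum_cw_cf(\lambda_c)$. Apply the guarantee to the instance of Claim 2. Proposition 3 and (5) give

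$$(1-\zeta)\,\Phi(\tilde f)\le\rho\,\Phi(f)+\tau .$$

Letting $\zeta\to0$, we get $\Phi(\tilde f)\le\rho\,\Phi(f)+\tau$ for every model pair. On an arbitrary feasible instance, averaging over the random pair of Claim 1 gives

$$\Phi(r_Q)\le(1+\eta)\big(\rho\,\Phi(\mathbb Ef)+\tau\big)\le(1+\eta)^3\big(\rho\,\Phi(r_M)+\tau\big).$$

By (5), this is the assertion.

*Proof of (iii).* Choose a component of $F\setminus\{1\}$ with endpoints $u<v$ such that $v/u>\rho$. It falls into one of four cases, and in each case the ratio below is read off from (1).

| Component | Model pair | Point $\lambda$ | $\tilde f(\lambda)/f(\lambda)$ |
|---|---|---|---|
| $v\le a$ | type I, $x\downarrow u$, $y=\infty$ | $v$ | $v/x$ |
| $u\ge b$ | type I, $x=0$, $y\uparrow v$ | $u$ | $y/u$ |
| $(u,v)=(a,1)$ | type II, $s\downarrow a$ | $b$ | $1/r_{a,b}(s)$ |
| $(u,v)=(1,b)$ | type II, $s\uparrow b$ | $a$ | $s/r_{a,b}(s)$ |

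Each ratio tends to $v/u$. So some model pair has $\tilde f/f>\rho$ at a positive point in the closure of $F$.

The open intervals $(k_c/\beta_H,k_c/\beta_L)$ have dense union in $F$. By continuity, $\tilde f(\lambda)>\rho f(\lambda)$ at a point $\lambda$ of one of them. Varying the group proportions gives $\beta$ any value in $(\beta_L,\beta_H)$, so we can arrange that $\lambda_c=\lambda$.

Take the instance of Claim 2 with $\zeta$ small. By Proposition 3 and (5), every $C$-fair score on it has loss greater than $\rho\,\ell_c^*$ at $c$. ∎

### A.7 Proof of Theorem 9

We use the following form of Blackwell's theorem [8]. Let $V\in[0,1]$ be a random variable, and let $V'$ range over its randomized post-processings with $\mathbb E[V\mid V']=V'$. Then the functions $c\mapsto\mathbb E(V'-c)_+$ are exactly the convex functions on $[0,1]$ lying between $(\mathbb EV-c)_+$ and $\mathbb E(V-c)_+$.

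A score is calibrated if and only if $\mathbb E[p^*\mid\hat p,A]=\hat p$. For a calibrated score, put $G_g(c)=\mathbb E[(\hat p-c)_+\mid A=g]/\mu_g$. By Jensen's inequality and the result just quoted, the achievable $G_g$ are exactly the convex functions with

$$(1-c/\mu_g)_+\le G_g(c)\le G_g^*(c). \tag{9}$$

They can be chosen separately for each group.

By calibration, the true positive rate at $c$ in group $g$ is $T_g(c)=\mathbb E[\hat p\,\mathbf 1\{\hat p\ge c\}\mid A=g]/\mu_g$. Differentiation from the left and Fubini's theorem give

$$T_g(c)=G_g(c)-c\,G_g'(c-),\qquad G_g(c)=c\int_c^1T_g(u)\,u^{-2}\,du .$$

So the true positive rates agree on $(c_0,1)$ if and only if the functions $G_g$ agree on $[c_0,1]$. The loss at $c$ in group $g$ is

$$\mathbb E\big[\hat p\,\mathbf 1\{\hat p<c\}+k_c(1-\hat p)\mathbf 1\{\hat p\ge c\}\mid A=g\big]=\mu_g\Big(1-\frac{G_g(c)}{1-c}\Big). \tag{10}$$

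*Necessity.* Suppose all $G_g$ equal $G$ on $[c_0,1]$. Extend $G$ linearly to $[0,c_0]$, using its right derivative at $c_0$. The extension is convex and lies below each $G_g$, hence below each $G_g^*$. Therefore

$$G\le\underline G\quad\text{on }[c_0,1]. \tag{11}$$

By (9), $G(c_0)\ge1-c_0/\mu_H$, so (8) follows.

*Sufficiency and optimality.* Assume (8), and put $G_g(c)=\max\{\underline G(c),\,1-c/\mu_g\}$. These functions are convex. They satisfy (9) because $0\le\underline G\le G_g^*$ and $1-c/\mu_g\le G_g^*(c)$.

The convex function $\underline G(c)-(1-c/\mu_H)$ is nonpositive at $0$ and nonnegative at $c_0$. It is therefore nonnegative on $[c_0,1]$. Since $\mu_g\le\mu_H$, every $G_g$ equals $\underline G$ on that interval.

The corresponding score thus has equal true positive rates on $(c_0,1)$. By (10) and (11), no other such score has smaller loss at any of these cutoffs in any group. ∎
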